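# HOW MUCH GAUSSIAN SMOOTHING IS NEEDED TO REMOVE BOUNDED HIGH-FREQUENCY NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolution with a Gaussian of standard deviation $\sigma$ is used in derivative-free optimization to remove deterministic noise. It damps a sinusoid of frequency $\omega$ by the factor $e^{-t^2/2}$, where $t=\sigma\omega$, in every dimension. We determine its worst-case effect on noise in $\mathbb R^n$ that is only known to be bounded and to have no frequencies below $\omega$. For all $n$ and $t$, the largest fraction of the amplitude that can survive is, up to universal constant factors, $\big(1+(t^2-n)_+^{3/2}/t^2\big)\,\mathbb P(\chi_n^2>t^2)$. As $n\to\infty$, there is an abrupt transition at $\sigma=\sqrt n/\omega$. We find its profile for the smoothed noise and for its derivatives of each fixed order.

For a strongly convex function with additive noise of this kind, we characterize the values of $\sigma$ that rule out spurious local minimizers. We also show that, for fixed $\rho<1$ and large $n$, the noise can have any prescribed shape on a ball of radius $\rho n/\omega$. Hence no integrable kernel can remove it with an asymptotically smaller sampling radius than the Gaussian.

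**Key words.** Gaussian smoothing; deterministic computational noise; derivative-free optimization; spectral gap; band-limited approximation

**AMS subject classifications.** 90C56, 90C26, 42B10, 41A30

## 1. Introduction

This paper concerns the choice of $\sigma>0$ in the problem

$$\min_{x\in C}F(x),\qquad F=f*\phi_\sigma,\qquad \phi_\sigma(x)=(2\pi\sigma^2)^{-n/2}e^{-|x|^2/(2\sigma^2)},\tag{1.1}$$

where $C\subset\mathbb R^n$ is compact and convex. Maggiar, Wächter, Dolinskaya, and Staum [15] proposed (1.1) for optimizing simulation output $f$ that carries deterministic noise. Their trust-region method computes stationary points of $F$ for a given $\sigma$. We ask how large $\sigma$ must be for the noise to be gone, if only its amplitude and its longest wavelength are known.

Let $\mathcal N_\omega$ be the set of measurable functions $\theta:\mathbb R^n\to[-1,1]$ whose distributional Fourier transform vanishes on $\{|\xi|<\omega\}$. These functions may be discontinuous. We write

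$$f=\bar f+\delta\theta,\qquad \theta\in\mathcal N_\omega,\tag{1.2}$$

where $\bar f$ is the noiseless function and $\delta>0$. The noise left in the $k$th derivative of $F$ is measured by

$$A_{n,k}(t)=\sigma^k\sup\big\{|\partial_e^k(\theta*\phi_\sigma)(x)|:\ \theta\in\mathcal N_\omega,\ x\in\mathbb R^n,\ |e|=1\big\}.\tag{1.3}$$

By scaling, this depends on $\sigma$ and $\omega$ only through $t=\sigma\omega$. We put $A_n=A_{n,0}$ and $Q_n(t)=\mathbb P(|Z|>t)$, where $Z$ is standard normal in $\mathbb R^n$.

Our main result, Theorem 3.6, states that for all $n\ge1$ and $t>0$,

$$A_n(t)\ge Q_n(t)\qquad\text{and}\qquad A_n(t)\asymp\Big(1+\frac{(t^2-n)_+^{3/2}}{t^2}\Big)Q_n(t),\tag{1.4}$$

with universal constants. Theorem 3.7 adds that, for each fixed $k$ and as $n\to\infty$, $A_{n,k}(t)$ differs from an explicit multiple of $Q_n(t)$ by $o(1)$, uniformly in $t$. In high dimension, the worst noise therefore passes almost undamped until $t$ is close to $\sqrt n$. It then disappears over an interval of bounded length.

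### 1.1. Motivation: Choosing the Smoothing Parameter

The discussion of $\sigma$ in [15, Section 1.2] considers a single sinusoid and recommends a value somewhat above the apparent period of the noise. With period $2\pi/\omega$, the choice $t=2\pi$ reduces a sinusoid to less than $3\cdot10^{-9}$ of its amplitude.

Our bounds support this rule in the small dimensions for which it was intended. For $n=12$, at most $0.27\%$ of the amplitude of any noise in $\mathcal N_\omega$ survives. For $n=60$, however, an explicit noise function retains $98\%$.

The cases $k=1,2$ bear directly on the algorithm of [15]. By [15, Lemma 2.1], its limiting regression model has gradient $\nabla F$ and Hessian $\nabla^2F$. Thus $\delta A_{n,1}/\sigma$ and $\delta A_{n,2}/\sigma^2$ are the largest errors that the noise can leave in this model after unlimited sampling.

### 1.2. Smoothing of Noisy Functions

Jin, Liu, Ge, and Jordan [12] study Gaussian smoothing of bounded perturbations without any restriction on their frequencies. Tran, Du, and Zhang [21] analyze smoothing along lines for a convex function with oscillating noise, and they relate the attainable accuracy to the wavelength.

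For noise that is periodic with respect to a lattice, Banaszczyk's tail bound [2] shows that $t\ge(1+\epsilon)\sqrt n$ suffices in high dimension. This underlies the smoothing parameter of Micciancio and Regev [16]. That argument sums over the dual lattice, so it does not cover $\mathcal N_\omega$. Standard heat-flow estimates, such as [1, Lemma 2.4], give decay of the form $Ke^{-ct^2}$ with constants that depend on the dimension.

### 1.3. Functions with a Spectral Gap

Bounded high-pass functions were studied by Logan [14]. By duality, $A_n(t)$ is the error of best $L^1$ approximation of a Gaussian by band-limited functions. Carneiro, Littmann, and Vaaler [4] found this error exactly for $n=1$. Carneiro and Littmann [3] solved the one-sided approximation problems in all dimensions, which gives upper bounds on $A_n$ as series over Bessel zeros. We know of no earlier determination of the order of $A_n(t)$ that is uniform in the dimension.

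We also need to know how much of the $L^1$ norm of a band-limited function can lie in a ball. Questions of this type go back to [7, 14]. One approach multiplies the volume of the ball by the $L^1$–$L^\infty$ Nikolskii constant [6]. That constant is studied in [9], and Gorbachev [10] recently found its exact asymptotics. Because the normalized constant is at least $2^{-n}$ [6], this approach gives nothing beyond the radius $(2/e+o(1))n/\omega$. Theorem 2.3 reaches $n/\omega$ with the optimal exponential rate, for functions that need be neither radial nor of one sign. For nonnegative functions, the scale $n/\omega$ is known from the minimal second moment [8].

The idea of locating $L^1$ mass in high dimension by Mellin transforms and a maximum principle is borrowed from work on the Cohn–Elkies bound [18]. We use no result from that work.

### 1.4. Notation and Structure of the Paper

We write $|x|$ for the Euclidean norm, $B_R=\{|x|\le R\}$, and $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$. The area of the unit sphere in $\mathbb R^n$ is $\Sigma_n$, and the density of $|Z|$ is

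$$p_n(r)=\frac{r^{n-1}e^{-r^2/2}}{2^{n/2-1}\Gamma(n/2)}.$$

The symbols $\lesssim$ and $\asymp$ hide universal constants, unless a subscript shows a dependence. The Bessel function of the first kind is $J_\nu$.

Section 2 describes the noise class, and Section 3 proves the estimates for $A_{n,k}$. Section 4 applies them to the choice of $\sigma$, and Section 5 concludes.

## 2. Description of the Noise

### 2.1. Duality

Let $\mathcal B_\omega$ be the space of real $g\in L^1(\mathbb R^n)$ with $\hat g(\xi)=0$ for $|\xi|\ge\omega$. Schwartz functions whose transforms have compact support in $\{|\xi|<\omega\}$ are dense in $\mathcal B_\omega$. To see this, dilate $g$ slightly and multiply by $\chi(\epsilon x)$, where $\chi$ is a band-limited Schwartz function with $\chi(0)=1$.

Hence a measurable $\theta$ with $|\theta|\le1$ lies in $\mathcal N_\omega$ if and only if $\int\theta g=0$ for all $g\in\mathcal B_\omega$. The class is invariant under translations, rotations, and change of sign. The Hahn–Banach theorem therefore gives

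$$A_{n,k}(t)=\inf_{g\in\mathcal B_t}\|\partial_1^k\phi_1-g\|_1.\tag{2.1}$$

In particular, $A_{n,k}$ is nonincreasing and is at most $b_k:=\|\partial_1^k\phi_1\|_1$. These constants do not depend on $n$. The first three are $b_0=1$, $b_1=\sqrt{2/\pi}$, and $b_2=4/\sqrt{2\pi e}$.

The supremum in (1.3) is unchanged if we admit only those $\theta\in\mathcal N_\omega$ that are finite sums of sinusoids. Indeed, after a slight dilation we may assume $\theta\in\mathcal N_{\omega'}$ with $\omega'>\omega$. The integer translates of $\chi(x)=\prod_i(\sin(\pi x_i)/(\pi x_i))^2$ sum to one. The periodic functions

$$\sum_{j\in\mathbb Z^n}\chi(x/T+j)\,\theta(x+Tj)$$

are thus bounded by one and tend to $\theta$ pointwise as $T\to\infty$. They have no frequencies below $\omega'-2\pi\sqrt n/T$, and their Fejér means are the required sums.

We use two facts about Bessel functions throughout. The first is Weber's integral [17, (10.22.51)],

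$$\int_0^\infty u^{\nu+1}e^{-u^2/2}J_\nu(ur)\,du=r^\nu e^{-r^2/2}.\tag{2.2}$$

The second is that, for $\nu\in\{n-1,n\}$,

$$|x|^{-\nu}J_\nu(u|x|)\ \text{ is the Fourier transform of a finite measure on }B_u.\tag{2.3}$$

The measure is a multiple of the projection onto $\mathbb R^n$ of the uniform measure on the sphere of radius $u$ in $\mathbb R^{2\nu+2}$.

### 2.2. An Explicit Noise Function

Define

$$\Theta(r)=1-\int_0^rJ_{n-1}(u)\,du=\int_r^\infty J_{n-1}(u)\,du.\tag{2.4}$$

For fixed $n$, we have $\Theta(r)=O(r^{-1/2})$ as $r\to\infty$.

**Lemma 2.1.** *For all $n\ge1$ and $r\ge0$, $|\Theta(r)|\le1$.*

*Proof.* Let $\nu=n-1$ and $y=J_\nu$, and let $j>\nu$ be the first positive zero of $y$. The areas of the successive arches of $J_\nu$, starting from the origin, decrease [5]. Hence $\Theta(j)\le\Theta(r)\le1$, and it remains to show that $\Theta(j)\ge-1$.

For $r>\nu$, Bessel's equation reads $y=-q\,(ry')'$ with $q=r/(r^2-\nu^2)$. Two integrations by parts give

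$$\Theta(j)=q(j)\,j\,y'(j)-\int_j^\infty(rq')'\,y\,dr.$$

The function $(rq')'=\sum_{i\ge0}(2i+1)^2\nu^{2i}r^{-2i-2}$ is positive and decreasing. The last integral is therefore an alternating series whose terms decrease in size and whose first term is negative. It follows that $\Theta(j)\ge-j^2|y'(j)|/(j^2-\nu^2)$.

Let $M$ be the maximum of $y$ on $[0,j]$. The function $(ry')^2+(r^2-\nu^2)y^2$ has derivative $2ry^2\le2rM^2$ on this interval. Integrating from the maximizer to $j$ gives $(jy'(j))^2\le(j^2-\nu^2)M^2$, so

$$\Theta(j)\ge-M(1-\nu^2/j^2)^{-1/2}.$$

For $\nu=0$ we have $M=1$. For $\nu\ge1$, it is known that $M\le0.675\,\nu^{-1/3}$ [13] and $j\ge\nu+\nu^{1/3}$ [19]. Thus $M^2\le\frac12\nu^{-2/3}\le1-\nu/j\le1-\nu^2/j^2$. ∎

**Lemma 2.2.** *The function $\theta_\omega(x)=\Theta(\omega|x|)$ belongs to $\mathcal N_\omega$, and with $t=\sigma\omega$,*

$$(\theta_\omega*\phi_\sigma)(0)=Q_n(t),\qquad \sigma^2\nabla^2(\theta_\omega*\phi_\sigma)(0)=-\frac{t\,p_n(t)}n\,I.\tag{2.5}$$

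*Proof.* The first quantity is $\int_0^\infty\Theta(tr)p_n(r)dr$. It equals one at $t=0$, and by (2.2) its derivative in $t$ is $-p_n(t)$. It is therefore $Q_n(t)$. The second identity follows from $\partial_\sigma\phi_\sigma=\sigma\Delta\phi_\sigma$ and radial symmetry.

For the spectral gap, take $\omega=1$. The formula $T(G)=(2\pi)^{-n}\langle\hat\theta_1,G(|\cdot|^2)\rangle$ defines a tempered distribution on $\mathbb R$ supported in $[0,\infty)$. Its Laplace transform at $\lambda=\sigma^2/2$ is

$$Q_n(\sigma)=\frac{e^{-\lambda}}{\Gamma(n/2)}\int_0^\infty(\lambda+v)^{n/2-1}e^{-v}dv.$$

By analytic continuation, this transform is bounded on $\operatorname{Re}\lambda\ge1$ by a polynomial in $|\lambda|$ times $e^{-\operatorname{Re}\lambda}$. The support theorem for Laplace transforms [11, Section 7.4] then places the support of $T$ in $[1,\infty)$.

Every radial test function on the open unit ball has the form $G(|\xi|^2)$ with $G\in C_c^\infty(-\infty,1)$. Since $\hat\theta_1$ is radial, it vanishes on that ball. Lemma 2.1 completes the proof. ∎

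### 2.3. Local Shape of the Noise

To treat derivatives and other kernels, we need noise that is not radial. It comes from the following inequality.

**Theorem 2.3.** *Let $0<\rho<1$, $s=\sqrt{1-\rho^2}$, and $R=\rho n/\omega$. Every $g\in\mathcal B_\omega$ satisfies*

$$\int_{B_R}|g|\le\eta\,\|g\|_1,\qquad\text{where}\quad \eta=\Big(\frac{\rho\,e^{s}}{1+s}\Big)^n\le e^{-ns^3/3}.\tag{2.6}$$

*Proof.* By dilation we may assume $\omega^2=n/2$, so that $R^2=2\rho^2n$. The polynomial $\Pi(z)=z^2+z+\rho^2$ has no zeros in $\operatorname{Re}z\ge0$. On this half-plane define

$$G_z(x)=\Big(\frac{(1+z)^3}{\rho^2\Pi(z)}\Big)^{n/2}\frac1{(2\pi)^n}\int\hat g(\xi)\,e^{E_z(x,\xi)}d\xi,$$

$$E_z(x,\xi)=z|\xi|^2+\frac{1}{\Pi(z)}\Big(-\frac{z(1+z)}{4\rho^2}|x|^2+i(1+z)\,x\cdot\xi-(z+s^2)|\xi|^2\Big),$$

using the branch of the power that is positive for $z>0$. Since $\Pi(s)=1+s$,

$$G_s(x)=\Big(\frac{1+s}{\rho}\Big)^ne^{-s|x|^2/(4\rho^2)}g(x).\tag{2.7}$$

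We claim that $\|G_z\|_1\le\|g\|_1$ when $z$ is purely imaginary. For such $z$, put

$$\lambda=\frac{\rho^2}{1-z^2},\qquad c=\frac{\rho^2(s^2-z^2)}{1-z^2},\qquad a=\frac z{4(1-z^2)}.$$

Then $\lambda>0$, $c>0$, and $a$ is purely imaginary. Hence the function

$$V(x)=(4\pi c)^{-n/2}\int e^{-|x-\lambda y|^2/(4c)}\,e^{-a|y|^2}g(y)\,dy$$

satisfies $\|V\|_1\le\|g\|_1$. Inserting the Fourier inversion formula for $g$ and integrating in $y$ gives

$$V(x)=\frac{d^{-n/2}}{(2\pi)^n}\int\hat g(\xi)\exp\Big(\frac{-a|x|^2+i\lambda x\cdot\xi-c|\xi|^2}{d}\Big)d\xi,$$

where

$$d=\lambda^2+4ac=\frac{\rho^2\,\Pi(z)}{(1-z)(1+z)^2}.$$

Here we used $\rho^2+s^2z-z^3=(1-z)\Pi(z)$. It follows that

$$\frac ad=\frac{z(1+z)}{4\rho^2\Pi},\qquad\frac\lambda d=\frac{1+z}{\Pi},\qquad\frac cd=\frac{(s^2-z^2)(1+z)}{\Pi}=-z+\frac{z+s^2}{\Pi}.$$

The exponent in $V$ is thus $E_z$. Because $|1-z|=|1+z|$, we obtain $|G_z|=|V|$, which proves the claim.

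Now consider the analytic function

$$H(z)=e^{-z\omega^2}\int_{B_R}\operatorname{sign}(g(x))\,G_z(x)\,dx.$$

The three rational coefficients in $E_z-z|\xi|^2$ are bounded on the half-plane, and $|\xi|\le\omega$ on the support of $\hat g$. So $H$ grows at most polynomially. It is bounded by $\|g\|_1$ on the imaginary axis, and the Phragmén–Lindelöf principle gives $H(s)\le\|g\|_1$.

On the other hand, (2.7) and the values of $\omega$ and $R$ give

$$H(s)\ge e^{-sn}\Big(\frac{1+s}\rho\Big)^n\int_{B_R}|g|.$$

This proves the first inequality. The second follows from $\log\eta=n(s-\operatorname{artanh}s)\le-ns^3/3$. ∎

The base of the exponential in (2.6) is optimal. The function $|x|^{-n}J_{n/2}(\omega|x|/2)^2$ lies in $\mathcal B_\omega$, and the fraction of its mass in $B_R$ is $n\int_0^{\rho n/2}J_{n/2}(r)^2dr/r$. By Debye's formula [17, (10.19.3)], the $n$th root of this fraction tends to $\rho e^s/(1+s)$.

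**Corollary 2.4.** *In the setting of Theorem 2.3, suppose $\eta\le\frac12$. Every measurable $u:B_R\to[-1,1]$ extends to a function $\theta\in\mathcal N_\omega$ with $|\theta|\le2\eta$ outside $B_R$. Consequently, every real $K\in L^1(\mathbb R^n)$ satisfies*

$$\sup_{\theta\in\mathcal N_\omega}\int\theta K\ \ge\ \int_{B_R}|K|-2\eta\|K\|_1.\tag{2.8}$$

*Proof.* By (2.6), $|\int_{B_R}ug|\le2\eta\int_{B_R^c}|g|$ for all $g\in\mathcal B_\omega$. The Hahn–Banach theorem in $L^1(B_R^c)$ gives a function $v$ with $|v|\le2\eta$ and $\int_{B_R}ug=\int_{B_R^c}vg$ for all such $g$. Set $\theta=u$ on $B_R$ and $\theta=-v$ elsewhere. For (2.8), take $u=\operatorname{sign}K$. ∎

## 3. Attenuation of the Noise

This section proves (1.4) and its counterpart for derivatives. Section 3.1 provides one estimate from which both directions follow. Section 3.2 treats function values, and Section 3.3 treats derivatives. We take $\sigma=1$ and $\omega=t$ throughout.

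### 3.1. A Bessel Transform in Logarithmic Coordinates

Let $\Lambda(y)=e^yJ_{n-1}(e^y)=-\frac d{dy}\Theta(e^y)$. For a Schwartz function $W$ on $\mathbb R$ with $\int|W(y)|e^ydy<\infty$, define

$$(\mathcal JW)(y)=\int W(y')\Lambda(y'-y)\,dy'.$$

By [17, (10.22.43)], for real $\tau$,

$$\int_0^\infty J_{n-1}(r)r^{i\tau}dr=e^{i\Phi(\tau)},\qquad \Phi(\tau)=\tau\log2+2\operatorname{Im}\log\Gamma\Big(\frac{n+i\tau}2\Big).$$

For fixed $n$, an integration by parts using $\Theta(r)=O(r^{-1/2})$ shows that the partial integrals are $O(1+|\tau|)$, uniformly in the upper limit. Truncating $\Lambda$ and applying dominated convergence therefore shows that $\mathcal J$ is the Fourier multiplier $e^{i\Phi(\tau)}$.

For $m>0$, let $T_m$ be the multiplier $e^{i\Phi(mv)}$. Then

$$W(y)=W_0(m(y-y_0))\quad\Longrightarrow\quad(\mathcal JW)(y)=(T_mW_0)(m(y-y_0)).\tag{3.1}$$

**Lemma 3.1.** *Let $D=m^3/(n^2+m^2)$, and let $W_0$ be a Schwartz function with $|\hat W_0(v)|+|\hat W_0'(v)|\le M(1+|v|)^{-4}$. Then*

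$$\|T_mW_0\|_1-\|W_0\|_1\lesssim M\sqrt D.$$

*If also $\hat W_0(0)=0$, then $\|T_mW_0\|_\infty\lesssim M/\sqrt D$.*

*Proof.* The series for the digamma function gives, for $\tau>0$,

$$\Phi''(\tau)=\sum_{j\ge0}\frac{4(n+2j)\tau}{((n+2j)^2+\tau^2)^2}\asymp\int_n^\infty\frac{a\tau\,da}{(a^2+\tau^2)^2}\asymp\frac\tau{n^2+\tau^2}.$$

The comparison is uniform because the integrand changes by a bounded factor when $a$ is multiplied by a number in $[1,3]$. The odd function $\Psi(v)=\Phi(mv)$ therefore satisfies

$$D\min(v,1/v)\lesssim\Psi''(v)\lesssim D\max(v,1/v)\qquad(v>0).\tag{3.2}$$

Put $E(v)=e^{i(\Psi(v)-\Psi'(1)v)}-1$. The upper bound in (3.2) gives $|E'(v)|\lesssim D(v^2+|\log|v||)$. Since $E(0)=0$, we also have $|E(v)|\lesssim\min\{1,D(1+|v|^3)\}$.

Define $V$ by $\hat V=E\hat W_0$. Then $\|\hat V\|_2\lesssim M$ and $\|\hat V'\|_2\lesssim MD$. The Carlson–Beurling inequality $\|V\|_1^2\le\|\hat V\|_2\|\hat V'\|_2$ gives $\|V\|_1\lesssim M\sqrt D$. As $T_mW_0$ is a translate of $W_0+V$, the first claim follows.

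For the second claim we use van der Corput's lemma [20, Chapter VIII]: if $\varphi$ is real and $|\varphi''|\ge\lambda$ on $[a,b]$, then

$$\Big|\int_a^be^{i\varphi}h\Big|\lesssim\lambda^{-1/2}\Big(|h(b)|+\int_a^b|h'|\Big).$$

Apply this with $\varphi(v)=\Psi(v)+yv$ and $h=\hat W_0$ on the intervals $\pm[2^j,2^{j+1}]$, $j\in\mathbb Z$. By (3.2) we may take $\lambda\asymp D2^{-|j|}$. The last factor is $\lesssim M2^{-|j|}$, by the decay of $\hat W_0$ for $j\ge0$ and by $\hat W_0(0)=0$ for $j<0$. Summing over $j$ completes the proof. ∎

### 3.2. Function Values

In Lemmas 3.2–3.4 we assume that $t\ge1$ and $t^2-n\ge-Lt$ for some $L\ge0$. We set

$$m=t+(t^2-n)_+,\qquad D=\frac{m^3}{n^2+m^2},\qquad y_0=\log t.$$

The density of $\log|Z|$ is $P(y)=e^yp_n(e^y)$. It satisfies

$$P(y_0+v/m)=P(y_0)e^{-S(v)},\qquad S(v)=\frac{t^2}2\big(e^{2v/m}-1\big)-\frac{nv}m.$$

**Lemma 3.2.** *We have $|S|\lesssim_L1$ on $[-1,1]$, and $|(e^{-S})^{(j)}(v)|\lesssim_Le^{-v/4}$ for $v\ge-1$ and $0\le j\le4$. Moreover, $P(y_0)/m\asymp_LQ_n(t)$. If $L=0$, then $S'(v)\ge v/2$ on $[0,1]$.*

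*Proof.* Put $\alpha=(t^2-n)/m\in[-L,1]$ and $\beta=t/m\in(0,1]$. Then $\alpha_++\beta=1$, so $\alpha\ge\frac12$ or $\beta\ge\frac12$. Also $m\ge1$, and

$$S(0)=0,\qquad S'(0)=\alpha,\qquad S''(v)=2\beta^2e^{2v/m}.$$

This gives the bound on $[-1,1]$. For $v\ge0$ it gives $S'(v)\ge\alpha+2\beta^2v$. That inequality proves the last claim and shows that $S(v)\ge v/2-O_L(1)$.

Since $n\le(1+L)m^2$,

$$S''(v)=\frac2{m^2}\Big(2S(v)+t^2+\frac{2nv}m\Big)\lesssim_L1+|v|+|S(v)|.$$

Furthermore, $S^{(j)}=(2/m)^{j-2}S''$ for $j\ge2$, and $|S'(v)|\le|\alpha|+|v|\max\{2,S''(v)\}$. For $v\ge-1$ and $j\le4$, it follows that

$$|(e^{-S})^{(j)}|\lesssim_L(1+|v|+|S|)^8e^{-S}\lesssim_Le^{-S/2}\lesssim_Le^{-v/4}.$$

Finally, $Q_n(t)=(P(y_0)/m)\int_0^\infty e^{-S}$, and the integral is $\asymp_L1$. ∎

We next construct a band-limited approximation of the Gaussian.

**Lemma 3.3.** *For $0<\epsilon\le1$,*

$$A_n(t)\le\big(1+O_L(\epsilon)+O_{L,\epsilon}(\sqrt D)\big)Q_n(t).$$

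*Proof.* For a function $w$ on $(0,\infty)$ with $|w|\le p_n$, define

$$H_w(x)=\frac1{\Sigma_n|x|^{n-1}}\int_0^\infty w(u)\,u\,J_{n-1}(u|x|)\,du.$$

By (2.2), $H_{p_n}=\phi_1$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-\epsilon]$ and equals one on $[0,\infty)$. Let $w(u)=p_n(u)\psi(m\log(u/t))$. Then

$$W(y):=e^yw(e^y)=P(y_0)\,W_0(m(y-y_0)),\qquad W_0=\psi e^{-S}.$$

Polar coordinates with $|x|=e^{-y}$ and (3.1) give

$$\|H_w\|_1=\|\mathcal JW\|_1=\frac{P(y_0)}m\|T_mW_0\|_1.$$

By Lemma 3.2 and four integrations by parts, $W_0$ satisfies the hypothesis of Lemma 3.1 with $M=O_{L,\epsilon}(1)$. Also $\|W_0\|_1\le\int_0^\infty e^{-S}+O_L(\epsilon)$. Hence $\|H_w\|_1$ obeys the claimed bound.

The function $p_n-w$ vanishes on $[t,\infty)$. By (2.3), the integrable function $\phi_1-H_w=H_{p_n-w}$ is the transform of a finite measure on $B_t$. It therefore belongs to $\mathcal B_t$, and (2.1) gives $A_n(t)\le\|H_w\|_1$. ∎

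For the lower bound, we superpose dilates of $\Theta$ so that their amplitudes cancel.

**Lemma 3.4.** *If $t\ge\sqrt n$, then $A_n(t)\gtrsim\sqrt D\,Q_n(t)$.*

*Proof.* Here $L=0$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, and let $W(y)=\chi'(m(y-y_0))$. Define

$$\theta(x)=\int W'(y)\,\Theta(e^y|x|)\,dy.$$

Since $e^y\ge t$ on the support of $W$, Lemma 2.2 shows that $\theta$ annihilates $\mathcal B_t$. Integration by parts gives $\theta(x)=(\mathcal JW)(-\log|x|)$ for $x\ne0$. Hence $\|\theta\|_\infty\lesssim1/\sqrt D$ by (3.1) and Lemma 3.1.

By (2.5) and Lemma 3.2,

$$\int\theta\phi_1=\int W'(y)Q_n(e^y)\,dy=\int WP=\frac{P(y_0)}m\int_0^1\chi S'e^{-S}\gtrsim Q_n(t).$$

Dividing $\theta$ by $\|\theta\|_\infty$ proves the claim. ∎

The last lemma is less precise than Lemma 3.3, but its constant is explicit.

**Lemma 3.5.** *For all $n\ge1$ and $t>0$, $A_n(t)\le\sqrt{2\pi n}\,Q_{n+2}(t)$.*

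*Proof.* Let $g_u(x)=nJ_n(u|x|)/(\Sigma_n|x|^n)$. By (2.2), $\phi_1=\int_0^\infty p_{n+2}(u)g_u\,du$. By (2.3), $g_u\in\mathcal B_t$ for $u\le t$. In view of (2.1), it suffices to show that

$$\|g_u\|_1=n\int_0^\infty|J_n(r)|\frac{dr}r\le\sqrt{2\pi n}.$$

The Weber–Schafheitlin formula [17, (10.22.57)] states that, for $0<\lambda<2n+1$,

$$I(\lambda):=\int_0^\infty\frac{J_n(r)^2}{r^\lambda}dr=\frac{\Gamma(\lambda)\,\Gamma(n+\frac{1-\lambda}2)}{2^\lambda\,\Gamma(\frac{1+\lambda}2)^2\,\Gamma(n+\frac{1+\lambda}2)}.$$

Log-convexity gives $\Gamma(x+\frac12)\ge\sqrt{x-\frac12}\,\Gamma(x)$ for $x>\frac12$. Therefore

$$I(\tfrac12)\le\frac{0.835}{\sqrt{n-1/4}}\le n^{-1/2},\qquad I(\tfrac32)\le\frac{0.382}{(n-1/4)\sqrt{n+1/4}}\le n^{-3/2}.$$

With $h(r)=\sqrt{r/n}+\sqrt{n/r}$, we obtain $\int J_n^2h\,dr/r\le2/n$, while $\int dr/(rh)=\pi$. The Cauchy–Schwarz inequality completes the proof. ∎

These lemmas combine to give the main result.

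**Theorem 3.6.** *For all $n\ge1$ and $t>0$,*

$$Q_n(t)\le A_n(t)\le\sqrt{2\pi n}\,Q_{n+2}(t),\tag{3.3}$$

*and, with constants independent of $n$ and $t$,*

$$A_n(t)\asymp\Big(1+\frac{(t^2-n)_+^{3/2}}{t^2}\Big)Q_n(t).\tag{3.4}$$

*Proof.* Lemmas 2.2 and 3.5 give (3.3). For $t\le\sqrt n$, (3.4) follows from $Q_n(t)\le A_n(t)\le1$, since $\inf_nQ_n(\sqrt n)>0$ by the central limit theorem.

For $t\ge\sqrt n$, combine (3.3), Lemma 3.4, and Lemma 3.3 with $L=0$ and $\epsilon=1$. This gives $A_n(t)\asymp(1+\sqrt D)Q_n(t)$. Since $n+m=t^2+t\asymp t^2$, we have $\sqrt D\asymp(t+t^2-n)^{3/2}/t^2$. As $t^{3/2}/t^2\le1$, (3.4) follows. ∎

For fixed $n$ and $t\to\infty$, the theorem gives $A_n(t)\asymp_nt^{n-1}e^{-t^2/2}$. Even in fixed dimension, the worst case exceeds the sinusoidal value by a factor of order $t^{n-1}$.

### 3.3. Derivatives and the Transition Profile

**Theorem 3.7.** *For each fixed $k\ge0$ and $c\in\mathbb R$,*

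$$\lim_{n\to\infty}A_{n,k}(\sqrt n+c)=\frac{b_k}2\operatorname{erfc}(c).\tag{3.5}$$

*Moreover, $\sup_{t>0}|A_{n,k}(t)-b_kQ_n(t)|\to0$ as $n\to\infty$.*

*Proof.* Let $t=\sqrt n+c$. The pair $(Z_1,|Z|-\sqrt n)$ converges in law to independent centered normal variables with variances $1$ and $\frac12$. In particular, $Q_n(t)\to\frac12\operatorname{erfc}(c)$.

First let $k=0$. For large $n$, Lemma 3.3 applies with $L=3|c|$, and $D=O_c(n^{-1/2})$. Letting $n\to\infty$ and then $\epsilon\to0$, and using (3.3), we obtain (3.5). By monotonicity, the same limit holds along $t=\sqrt n+c+o(1)$.

For general $k$, write $\partial_1^k\phi_1$ as the product of a function of $x_1$ and the Gaussian in the other $n-1$ variables. Approximate the two factors by functions with bandwidths $t_1=n^{1/8}$ and $t_2=(t^2-t_1^2)^{1/2}$. The product of the approximants lies in $\mathcal B_t$, so

$$A_{n,k}(t)\le b_kA_{n-1}(t_2)+2A_{1,k}(t_1).$$

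The last term tends to zero because band-limited functions are dense in $L^1(\mathbb R)$. Since $t_2=\sqrt{n-1}+c+o(1)$, this proves the upper bound in (3.5).

For the lower bound, apply (2.8) with $K=\partial_1^k\phi_1$ and $\rho=1-n^{-3/5}$. Then $\eta\le\exp(-n^{1/10}/3)$ and $R=\rho n/t=\sqrt n-c+o(1)$. Writing $\mathrm{He}_k$ for the Hermite polynomial, we get

$$A_{n,k}(t)\ge\mathbb E\big[|\mathrm{He}_k(Z_1)|\,\mathbf 1_{|Z|\le R}\big]-o(1)\longrightarrow\frac{b_k}2\operatorname{erfc}(c).$$

Both $A_{n,k}$ and $b_kQ_n$ are monotone with values in $[0,b_k]$. Their common limiting profile is continuous and decreases from $b_k$ to $0$. The convergence is therefore uniform. ∎

## 4. Consequences for the Choice of $\sigma$

### 4.1. Spurious Local Minimizers

Fix $n$ and $\mu,\delta,\omega>0$. Call $f$ *admissible* if it has the form (1.2) with $\bar f$ being $\mu$-strongly convex and of at most exponential growth. Call $\sigma$ *safe* if, for every admissible $f$, each local minimizer of $F$ on $\mathbb R^n$ is global. The ratio

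$$\kappa=\delta\omega^2/\mu$$

compares the curvature of a sinusoid of amplitude $\delta$ and frequency $\omega$ with that of $\bar f$.

**Lemma 4.1.** *The value $\sigma=t/\omega$ is safe if and only if $\kappa A_{n,2}(t)\le t^2$. In that case $F$ is convex for every admissible $f$, so every stationary point of (1.1) is a solution.*

*Proof.* We have $\nabla^2F\succeq(\mu-\delta A_{n,2}(t)/\sigma^2)I$. This proves sufficiency and convexity.

If the inequality fails, there is $\theta\in\mathcal N_\omega$ with $\delta\,\partial_1^2(\theta*\phi_\sigma)(0)<-\mu$. Replacing $\theta$ by its even part preserves this property. The function $G(x)=\frac\mu2|x|^2+\delta(\theta*\phi_\sigma)(x)$ is then even and coercive, and the origin does not minimize it.

Let $x_*$ be a minimizer of $G$, let $e=x_*/|x_*|$, and put

$$G_\epsilon(x)=G(x)+|x|^2-(e\cdot x)^2+\epsilon\,e\cdot x.$$

Up to a constant, $G_\epsilon$ is the smoothed version of an admissible $f$ with quadratic $\bar f$. The minimum of $G_0$ on the hyperplane $e\cdot x=0$ exceeds $G_0(x_*)$. For small $\epsilon>0$, the minimum of $G_\epsilon$ on $\{e\cdot x\ge0\}$ is therefore attained at a point $\hat x$ with $e\cdot\hat x>0$. This point is a local minimizer on $\mathbb R^n$, and $G_\epsilon(-\hat x)<G_\epsilon(\hat x)$. ∎

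Since $A_{n,2}(t)/t^2$ is nonincreasing, the safe values form a half-line. Let $\sigma_*$ be its left endpoint.

**Theorem 4.2.** *Let $n\to\infty$ with $\kappa\ge2n$ and $(\log\kappa)/n\to\gamma\in[0,\infty)$. Then*

$$\frac{(\sigma_*\omega)^2}n\longrightarrow q,\qquad\text{where } q\ge1\text{ and } q-1-\log q=2\gamma.$$

*In particular, $\sigma_*\sim\sqrt n/\omega$ whenever $2n\le\kappa\le e^{o(n)}$.*

*Proof.* Let $t^2=\lambda n$ with $\lambda>0$ fixed. If $\lambda<1$, Theorem 3.7 gives $A_{n,2}(t)\to b_2>\frac12$. So $t/\omega$ is unsafe for large $n$.

If $\lambda>1$, we use

$$\frac{t\,p_n(t)}n\le A_{n,2}(t)\le b_2t^2A_n\big(\sqrt{t^2-1}\big)\le b_2t^2\sqrt{2\pi n}\,Q_{n+2}\big(\sqrt{t^2-1}\big).$$

The first inequality is (2.5), and the last is (3.3). The middle one follows by writing $\phi_1=\phi_{\sqrt{1-t^{-2}}}*\phi_{1/t}$ and differentiating the second factor. Stirling's formula and the Chernoff bound for the chi-square distribution now give

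$$\frac1n\log A_{n,2}(t)\longrightarrow-\frac12(\lambda-1-\log\lambda).$$

By Lemma 4.1, $t/\omega$ is eventually unsafe if $1<\lambda<q$ and eventually safe if $\lambda>q$. ∎

For a single sinusoid of frequency $\omega$, convexity is already guaranteed by $\sigma\omega\ge\sqrt{2\log\kappa}$. When $\kappa=n^2$, for instance, that calculation suggests $\sigma\omega=2\sqrt{\log n}$, whereas the class $\mathcal N_\omega$ requires $(1+o(1))\sqrt n$.

### 4.2. Numerical Values

Table 4.1 evaluates (3.3), together with $A_n\le1$, when $\sigma$ equals the longest wavelength. The entries are rounded outward. The factor for a sinusoid is about $2.7\cdot10^{-9}$ in every dimension.

| $n$ | 2 | 6 | 12 | 20 | 40 | 60 |
|---|---|---|---|---|---|---|
| Lower bound | $2.6\cdot10^{-9}$ | $5.7\cdot10^{-7}$ | $8.7\cdot10^{-5}$ | $5.8\cdot10^{-3}$ | $0.49$ | $0.98$ |
| Upper bound | $2.0\cdot10^{-7}$ | $2.5\cdot10^{-5}$ | $2.7\cdot10^{-3}$ | $0.14$ | $1$ | $1$ |

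*Table 4.1. Bounds on $A_n(2\pi)$.*

## 5. Concluding Remarks

For bounded noise with no frequencies below $\omega$, Gaussian smoothing in high dimension takes effect at $\sigma=\sqrt n/\omega$. A plane wave of frequency $\omega$ has root-mean-square frequency $\omega/\sqrt n$ along a uniformly random line. A rule that ties $\sigma$ to the period of the noise therefore has the right dependence on $n$ if it uses the period that the slowest wave shows along such a line.

At the threshold, Gaussian samples lie at distance about $n/\omega$ from their mean. By (2.8), an integrable kernel whose mass lies within $\rho n/\omega$, for fixed $\rho<1$, achieves asymptotically no attenuation in the worst case. Replacing the Gaussian by another kernel thus cannot reduce the sampling radius to leading order.

These are worst-case statements, and the noise of a particular simulator may need less smoothing. We have not computed the universal constants in (3.4). For derivatives we have obtained the limiting profile, and for the Hessian also the exponential rate. An estimate for $k\ge1$ that is sharp up to constants for all $n$ and $t$ remains open.

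## References

[1] H. Bahouri, J.-Y. Chemin, and R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations*, Springer, 2011.

[2] W. Banaszczyk, *New bounds in some transference theorems in the geometry of numbers*, Math. Ann., 296 (1993), pp. 625–635.

[3] E. Carneiro and F. Littmann, *Extremal functions in de Branges and Euclidean spaces*, Adv. Math., 260 (2014), pp. 281–349; Part II, Amer. J. Math., 139 (2017), pp. 525–566.

[4] E. Carneiro, F. Littmann, and J. D. Vaaler, *Gaussian subordination for the Beurling–Selberg extremal problem*, Trans. Amer. Math. Soc., 365 (2013), pp. 3493–3534.

[5] R. G. Cooke, *A monotonic property of Bessel functions*, J. London Math. Soc., 12 (1937), pp. 180–185.

[6] F. Dai, D. Gorbachev, and S. Tikhonov, *Estimates of the asymptotic Nikolskii constants for spherical polynomials*, arXiv:1907.03832.

[7] D. L. Donoho and B. F. Logan, *Signal recovery and the large sieve*, SIAM J. Appl. Math., 52 (1992), pp. 577–591.

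[8] W. Ehm, T. Gneiting, and D. Richards, *Convolution roots of radial positive definite functions with compact support*, Trans. Amer. Math. Soc., 356 (2004), pp. 4655–4685.

[9] F. Gonçalves, D. Radchenko, and A. P. Ramos, *The Hörmander–Bernhardsson function in higher dimensions*, arXiv:2608.22198, 2026.

[10] D. V. Gorbachev, *Exact asymptotics of the multidimensional Nikolskii constant*, arXiv:2609.06240, 2026.

[11] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[12] C. Jin, L. T. Liu, R. Ge, and M. I. Jordan, *On the local minima of the empirical risk*, arXiv:1803.09357, 2018.

[13] L. J. Landau, *Bessel functions: monotonicity and bounds*, J. London Math. Soc., 61 (2000), pp. 197–215.

[14] B. F. Logan, *Properties of High-Pass Signals*, PhD thesis, Columbia University, 1965.

[15] A. Maggiar, A. Wächter, I. S. Dolinskaya, and J. Staum, *A derivative-free trust-region algorithm for the optimization of functions smoothed via Gaussian convolution using adaptive multiple importance sampling*, SIAM J. Optim., 28 (2018), pp. 1478–1507.

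[16] D. Micciancio and O. Regev, *Worst-case to average-case reductions based on Gaussian measures*, SIAM J. Comput., 37 (2007), pp. 267–302.

[17] *NIST Digital Library of Mathematical Functions*, Chapter 10.

[18] OpenAI, *Ten Advances in Mathematics and Theoretical Computer Science*, 2026, chapter on high-dimensional sphere packing.

[19] C. K. Qu and R. Wong, *"Best possible" upper and lower bounds for the zeros of the Bessel function $J_\nu(x)$*, Trans. Amer. Math. Soc., 351 (1999), pp. 2833–2859.

[20] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.

[21] H. Tran, Q. Du, and G. Zhang, *Convergence analysis for a nonlocal gradient descent method via directional Gaussian smoothing*, Comput. Optim. Appl., 2025.
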